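# Multi-Round Privacy-Preserving Neural Network Training With Subpolynomial Overhead in the Number of Users

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the total communication that $N$ users need to train a neural network when a constant fraction of them collude and only the final model may be revealed. For $P$ weights, $S$ neurons and $m$ samples per user, the CLOVER protocol of Lu, Basaran and Güler sends $O(NP+NmS)$ field elements per round. We show that, in the same communication model and for every fixed depth, $2^{O(\sqrt{\log N})}P$ elements per round suffice when $P\ge N$. This bound includes the offline phase, follows a one-time setup, and does not depend on the size of the dataset. Privacy is perfect, against a fraction of colluding users that depends on the depth. For every depth and every fraction below one half, we obtain $2^{O(\sqrt{\log N})}(P+NmS)$ without a broadcast channel, and a bound independent of $m$ with one. We also treat Byzantine users. The main tool is a code that stores the masks of $N^{1-o(1)}$ rounds in one polynomial, while allowing the messages of any single round to be compressed by a factor $N^{1-o(1)}$.**

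***Index Terms*—Coded computing, collaborative training, information-theoretic privacy, communication complexity.**

## I. Introduction

Coded computing allows several data owners to train a model while hiding their data and all intermediate models. Its scalability is limited by communication. For networks with quadratic activations, Lu, Basaran and Güler [1] lowered the dependence on the number of users from quadratic to linear. Their protocol, CLOVER, tolerates $T$ colluding users and $D$ dropouts when $N\ge D+3(K+T-1)+1$, where $K$ is a packing parameter. For $K,T=\Theta(N)$, it performs $J$ training rounds with total communication

$$O\big(Nm(d+c)+J(NP+NmS)\big),\tag{1}$$

where $d$ and $c$ are the input and output dimensions [1, Thms. 1, 2 and 4]. The term $NP$ pays for a fresh encoding of the model in each round, and $NmS$ pays for the activations.

We replace the factor $N$ in the first term by $N^{o(1)}$, and show that the second term can be removed at the same time. Our contributions are as follows.

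- We introduce *Round-Selective Coding*. It privately iterates any polynomial map of constant degree $g$ at an amortized total cost of $N^{o(1)}$ symbols per output symbol, for any collusion fraction below $1/g$.
- For every fixed depth, we obtain training with $N^{o(1)}P$ communication per round and $T=\Theta(N)$. This improves the per-round term of (1) by a factor of at least $N^{1-o(1)}$, for every $m$.
- For every depth, we obtain protocols that need only $N\ge D+3K+2T-2$ users, which is $T$ fewer than CLOVER. One uses only point-to-point channels. Another has a per-round cost independent of $m$.
- With $2T$ more users, we guarantee privacy and correct output against Byzantine adversaries at the same asymptotic per-round cost. This setting is left open in [1].

**Table I.** Amortized total communication per round, for $L$ hidden layers, $P\ge LN$ and $D=0$. Here $g_L=3(2^{L+1}-1)$ and $M=\binom{d+2^L-1}{2^L}$. Rows involving $g_L$ take $L$ fixed.

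| Approach | Communication | Broadcast | $T/N$ below |
|---|---|---|---|
| Shamir sharing [3], [5] | $N(P+NmS)$ | no | $1/2$ |
| Packed sharing, gate by gate [7] | $NmP$ | no | $1/2$ |
| CLOVER [1] | $NP+NmS$ | yes | $1/3$ |
| Whole gradient on shares (Section II) | $NP$ | no | $1/g_L$ |
| Theorem 2 | $N^{o(1)}P$ | yes | $1/g_L$ |
| Theorem 2 | $N^{o(1)}(P+S\min\{Nm,M\})$ | yes | $1/2$ |
| Theorem 3 | $N^{o(1)}(P+NmS)$ | no | $1/2$ |

The gains are amortized, and our setup is more expensive than that of CLOVER. Section VII discusses this and the other trade-offs.

## II. Related Work

With Shamir sharing, an inner product of any length costs $O(N)$ symbols [3], [5]. Packed sharing [6] gives $O(1)$ symbols per gate of a general circuit [7], but then every scalar multiplication is charged. Recent learning protocols mix the two sharings or pack particular layers [8]–[10]. To our knowledge, none achieves $N^{o(1)}$ symbols per matrix entry for general dense layers.

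For square products, entangled polynomial codes [11] use $N^{1-2/\omega+o(1)}$ symbols per entry, where $\omega$ is the matrix multiplication exponent. The recent bound $\omega\le 9/4$ [12], [13] gives $N^{1/9+o(1)}$. Theorem 3 reaches $N^{o(1)}$ for long sequences of dependent products, without fast matrix multiplication.

When $T/N$ is small, the whole gradient can be evaluated locally on shares [2], [14]. Refreshing the model as in [3] then costs $O(NP)$ per round. Fosli, Ishai, Kolobov and Wootters [15] show that many outputs of such an evaluation can be downloaded at constant rate. Their work is the closest to our mechanism. It shares each input symbol separately, so iterating it still costs $\Omega(NP)$ per round. We make the sharing and the download cheap simultaneously.

Several ingredients are known. Computing on masked values goes back to Beaver [16], and TurboPack [17] lets one party hold those values. We use ramp sharing [18] with designed exponents, as in GASP codes [19]. Randomness generation and its verification follow [3], [4]. Our exponents come from Behrend's sphere construction [20], in the spirit of the induced matchings of Ruzsa and Szemerédi [21]. Censor-Hillel, Machino and Soto [22] used Behrend sets for batches of independent products, and our entrywise products follow their code. The new step is the use of one encoding for many adaptively chosen evaluations, each with a compressed output.

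## III. Problem Formulation

### A. Notation and Preliminaries

We work over $\mathbb F_p$ with $p>2N$, and count communication in field elements. Logarithms have base two, $[N]=\{1,\dots,N\}$, $|y|$ is the number of entries of $y$, and $\odot$ is the entrywise product. The users have distinct nonzero points $\alpha_1,\dots,\alpha_N$.

A *ramp sharing* of a polynomial $u(z)$ of degree less than $K$ is $u(z)+z^Kv(z)$, where the *noise* $v$ is a uniform polynomial of degree less than $T$. User $i$ holds its value at $\alpha_i$. Any $T$ of these values are uniform and independent of $u$, since the corresponding matrix $(\alpha_i^{K+j})_{0\le j<T}$ is invertible. Vectors are shared entrywise with independent noise.

### B. Multi-Party Neural Network Training

The task is that of [1]. User $i$ holds $\mathbf X_i\in\mathbb F_p^{d\times m}$ and $\mathbf Y_i\in\mathbb F_p^{c\times m}$, whose concatenations are $\mathbf X$ and $\mathbf Y$. The weights are $\mathbf W_l\in\mathbb F_p^{d_l\times d_{l-1}}$ for $l\in[L+1]$, with $d_0=d$ and $d_{L+1}=c$. Put $P=\sum_{l=1}^{L+1}d_ld_{l-1}$ and $S=\sum_{l=1}^{L+1}d_l$.

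With $\mathbf U_0=\mathbf X$, a round of gradient descent on the squared loss is

$$\begin{aligned}
&\mathbf Z_l=\mathbf W_l\mathbf U_{l-1},\qquad \mathbf U_l=\mathbf Z_l\odot\mathbf Z_l &&(l\in[L]),\\
&\mathbf E_{L+1}=2(\mathbf W_{L+1}\mathbf U_L-\mathbf Y),\\
&\mathbf F_l=\mathbf W_{l+1}^{\mathsf T}\mathbf E_{l+1},\qquad \mathbf E_l=2\mathbf Z_l\odot\mathbf F_l &&(l\in[L]),\\
&\mathbf W_l\leftarrow\mathbf W_l-\eta\,\mathbf E_l\mathbf U_{l-1}^{\mathsf T} &&(l\in[L+1]).
\end{aligned}\tag{2}$$

Here $\eta\in\mathbb F_p$ is public. We write $W(t)$ for the model after $t$ rounds, with $W(0)$ uniform and secret. The integer-scaled model of [1, App. E] is a public nonzero multiple of $W(t)$, so it suffices to compute (2).

### C. Threat Model and Information-Theoretic Privacy

The users communicate synchronously over private channels and have no trusted dealer. Except in Theorem 3, they also have a broadcast channel, on which a symbol is counted once, as in [1].

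All users take part in the offline phase and in dataset encoding. In each training round, an arbitrary set of at most $D$ users, chosen independently of the data and the randomness, may drop out. A user sends all or none of its messages in a step, and receives pending messages when it returns.

Except in Theorem 5, the adversaries follow the protocol. For every coalition $\mathcal T$ of at most $T$ users, with view $\mathcal M_{\mathcal T}$, and every distribution of the data, we require

$$I\big(\{\mathbf X_i,\mathbf Y_i\}_{i\notin\mathcal T};\mathcal M_{\mathcal T}\,\big|\,\{\mathbf X_i,\mathbf Y_i\}_{i\in\mathcal T},W(J)\big)=0.\tag{3}$$

### D. Main Problem

A sharing costs $N$ symbols and has $K=\Theta(N)$ positions for secrets. If the positions hold the masks of different rounds, encoding is cheap, but each decoded polynomial yields only one useful symbol. If they are reserved for different outputs of one round, decoding is cheap, but the model must be encoded again in every round. Dividing the positions between the two uses leaves an overhead of about $\sqrt N$. We ask whether nearly all positions can serve both purposes.

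## IV. Round-Selective Coding

Each round receives an exponent $h$ from a set $\mathcal H$. Its outputs receive exponents from a set $\mathcal A_h$ that depends on the round. We take $\mathcal H$ on a sphere, and $\mathcal A_h$ parallel to the tangent hyperplane at $h$.

**Lemma 1.** *For all integers $g,K\ge1$, there is an integer $\kappa$ with*

$$K\,2^{-6\sqrt{\log K\,\log(2g+2)}}\le\kappa\le K,$$

*and there are sets $\mathcal H$ and $\mathcal A_h$, $h\in\mathcal H$, of $\kappa$ nonnegative integers each, with the following properties. For all $h,s_1,\dots,s_g\in\mathcal H$ and $a,a'\in\mathcal A_h$,*

1. *$a+s_1+\dots+s_g<K$;*
2. *$a+s_1+\dots+s_g=a'+gh$ implies $s_1=\dots=s_g=h$ and $a=a'$.*

*Proof.* Put $k=\log K$, $\lambda=\log(2g+2)$ and $\theta=\sqrt{k\lambda}$. If $k<\lambda$, then $K\le2^\theta$, and $\mathcal H=\mathcal A_0=\{0\}$ suffices. Otherwise let

$$r=\lfloor\sqrt{k/\lambda}\rfloor,\qquad \ell=\lfloor K^{1/r}/(g+1)\rfloor,\qquad \kappa=\lceil \ell^r/(r\ell^2)\rceil .$$

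We have $\lambda\le\theta\le k/r\le2\theta$, so $\ell\ge K^{1/r}/(2g+2)$. Hence $\ell^r\ge K2^{-\theta}$, $\ell^2\le2^{4\theta}$ and $r\le2^\theta$. These give the bound on $\kappa$.

Inner products of vectors in the box $\{0,\dots,\ell-1\}^r$ take at most $r\ell^2$ values. We can therefore choose $\kappa$ vectors of equal norm to form $\mathcal H$. For each $h\in\mathcal H$, we can choose $\kappa$ vectors with equal inner product with $h$ to form $\mathcal A_h$.

Read each vector as an integer in base $(g+1)\ell$. A sum of $g+1$ such integers has no carries and is less than $((g+1)\ell)^r\le K$. This proves the first property, and shows that the equation in the second holds for the vectors. Taking its inner product with $h$ gives $\sum_j\langle s_j,h\rangle=g\|h\|^2$. Thus $\sum_j\|s_j-h\|^2=0$, and the second property follows. ∎

Write $\mathcal H=\{h_1,\dots,h_\kappa\}$, and set

$$\rho=N/\kappa,\qquad \Delta=g(K+T-1)+K-1 .$$

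Let $R^{(1)},\dots,R^{(\kappa)}$ be vectors, one for each of $\kappa$ rounds, and let $f$ be a ramp sharing of $\sum_uR^{(u)}z^{h_u}$. Let $\tilde x$ be a ramp sharing of a constant vector $x$.

**Lemma 2.** *Let $\Psi(R,x)$ be a polynomial map of total degree at most $g$, with its output cut into $\kappa$ equal chunks $\Psi_1,\dots,\Psi_\kappa$. Fix $u\in[\kappa]$, and write $h=h_u$ and $\mathcal A_h=\{a_1,\dots,a_\kappa\}$. Then*

$$\varphi(z)=z^{gh}\sum_{j=1}^{\kappa}z^{a_j}\,\Psi_j\big(z^{-h}f(z),\tilde x(z)\big)\tag{4}$$

*is a polynomial of degree at most $\Delta$. Its coefficient at $z^{a_j+gh}$ is $\Psi_j(R^{(u)},x)$.*

*Proof.* Take a monomial of $\Psi_j$ with $k$ factors from $R$ and $k'$ factors from $x$. It contributes $z^{a_j+(g-k)h}$ times a product of $k$ entries of $f$ and $k'$ entries of $\tilde x$. This exponent lies between $0$ and $K-1$, and $k+k'\le g$, which gives the degree bound.

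All exponents $a_{j'}+gh$ are less than $K$, so we may reduce modulo $z^K$. This removes the noise. The remaining terms have exponents $a_j+s_1+\dots+s_k+(g-k)h$ with $s_1,\dots,s_k\in\mathcal H$. By Lemma 1, such an exponent equals $a_{j'}+gh$ exactly when $j=j'$ and all the $s_i$ equal $h$. That term is the monomial evaluated at $(R^{(u)},x)$. ∎

We call these $\kappa$ coefficients *selected*. The encoding $f$ does not depend on $\Psi$, so each round may choose its map after the earlier rounds have finished.

The required randomness is generated by the standard method of [3].

**Lemma 3.** *Let $\mathcal V$ be a linear space of $\mu$-tuples of polynomials. With $N^2\mu$ symbols of point-to-point communication, the users can obtain their evaluations of $N-T$ independent uniform elements of $\mathcal V$. The view of any $T$ or fewer users is a function of their evaluations and of randomness independent of these elements.*

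*Proof.* Each user draws an element of $\mathcal V$ and distributes its evaluations. All users then apply an $(N-T)\times N$ Vandermonde matrix to what they received. Fix the contributions of $T$ users who include the coalition. The other contributions are mapped bijectively to the outputs, so the outputs are uniform and independent of the fixed contributions. Inverting this map at $\alpha_i$ recovers the messages received by user $i$. ∎

### A. Motivating Example

Take $g=\kappa=2$, $K=6$, $\mathcal H=\{0,1\}$ and $\mathcal A_0=\mathcal A_1=\{0,3\}$. Then $f=R^{(1)}+R^{(2)}z+z^6v(z)$. In the first round, the two output chunks appear in (4) at $z^0$ and $z^3$. In the second they appear at $z^2$ and $z^5$. Terms involving the other round's vector fall at the other exponents, and noise first appears at $z^6$. One sharing thus serves two rounds, and each message has half the length of the output.

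## V. Privacy-Preserving Neural Network Training

### A. Round Programs

A *round program* is a sequence of $n$ gates. Each gate applies a public polynomial map of total degree at most $g$, where $g\ge2$, to the current model, earlier intermediate outputs of the round, and a fixed secret vector $x$. Each entry of $x$ is supplied by one user. The final gates output the next model, which counts as a variable of the next round. The *size* $\sigma$ is the total number of output symbols of the gates.

We use four programs for (2).

**Program 1.** One gate computes the entire update from the model and $x=(\mathbf X,\mathbf Y)$. By induction, $\mathbf Z_l$ has total degree $3\cdot2^{l-1}-1$. The loss therefore has degree $3\cdot2^{L+1}-2$, and its gradient has degree at most $g_L=3(2^{L+1}-1)$.

**Program 2.** Each assignment in (2) is one quadratic gate.

**Program 3.** The network output is a linear function of the vector $v(\xi)$ of the $M$ monomials of degree $2^L$ in its input $\xi$. Choose a public matrix $\boldsymbol\Xi$ of at most $M$ inputs whose monomial vectors form a basis for the span of all $v(\xi)$.

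User $i$ expresses its samples in this basis, obtaining a matrix $\boldsymbol\Lambda_i$. If $\mathbf O$ is the network output on $\boldsymbol\Xi$, then the output on $\mathbf X_i$ is $\mathbf O\boldsymbol\Lambda_i$, identically in the weights. By the chain rule, the update is obtained by running Program 2 on $\boldsymbol\Xi$, with a gate for $\mathbf O$ followed by the quadratic gate

$$\mathbf E_{L+1}=2\sum_{i}\big(\mathbf O\,\boldsymbol\Lambda_i\boldsymbol\Lambda_i^{\mathsf T}-\mathbf Y_i\boldsymbol\Lambda_i^{\mathsf T}\big).$$

Here $x$ consists of the matrices $\boldsymbol\Lambda_i\boldsymbol\Lambda_i^{\mathsf T}$ and $\mathbf Y_i\boldsymbol\Lambda_i^{\mathsf T}$.

**Program 4** (for $L=1$). Let $w_k$ be row $k$ of $\mathbf W_2$. For all $k\in[c]$, compute

$$\mathbf V_k=\operatorname{diag}(w_k)\mathbf W_1,\quad \mathbf A_k=\mathbf W_1^{\mathsf T}\mathbf V_k,\quad \mathbf C_k=\sum_{(\xi,y)}(\xi^{\mathsf T}\mathbf A_k\xi-y_k)\,\xi\xi^{\mathsf T},\quad \mathbf Q_k=\mathbf W_1\mathbf C_k,$$

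where the sum runs over all samples. The third gate is quadratic when $x$ lists each user's sums of $\xi^{\otimes4}$ and of $y_k\xi\xi^{\mathsf T}$. The gradient for $\mathbf W_1$ is $4\sum_k\mathbf V_k\mathbf C_k$, and the gradient for $w_k$ is the diagonal of $2\mathbf Q_k\mathbf W_1^{\mathsf T}$. A fifth quadratic gate therefore performs the update.

**Table II.** Parameters of the round programs.

| Program | $g$ | $n$ | $\sigma$ | $\lvert x\rvert$ |
|---|---|---|---|---|
| 1 | $g_L$ | $1$ | $P$ | $Nm(d+c)$ |
| 2 | $2$ | $O(L)$ | $O(P+NmS)$ | $Nm(d+c)$ |
| 3 | $2$ | $O(L)$ | $O(P+MS)$ | $O(NM(M+c))$ |
| 4 | $2$ | $5$ | $O(cd(d+d_1))$ | $O(N(d^4+cd^2))$ |

The following protocol executes any round program.

### B. Dataset Encoding

Each user distributes ramp sharings of its entries of $x$. User $i$ then holds $\tilde x(\alpha_i)$.

### C. Masks and Model Initialization (Offline)

Every variable $y$ is padded with zeros and cut into $\kappa$ equal chunks. In each round it has an independent uniform *mask* $R_y$, and its *masked value* is $\bar y=y-R_y$. There are two exceptions. The initial model is defined to equal its mask, so its masked value is zero. The final model has mask zero.

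Divide the rounds into blocks of $\kappa$, and give the $u$-th round of each block the exponent $h_u$. The users obtain evaluations of two kinds of polynomials.

- For each variable and block, the *coded mask* $f_y$ is a ramp sharing of $\sum_uR_y^{(u)}z^{h_u}$.
- For each execution of a gate, the *blinding polynomial* $b$ has degree at most $\Delta$. Its selected coefficients, for the round in which the gate is executed, are the chunks of the output's mask. Its other coefficients are independent and uniform.

Fix a variable, a block and a position within a chunk. The corresponding mask entries occur only in $\kappa$ scalar coded masks and at most $\kappa$ scalar blinding polynomials. These polynomials form a uniform element of a linear space, so Lemma 3 generates them.

The space is the same for all positions and all blocks, except possibly the first and last. The blinding polynomials for $W(J)$ are generated separately. In total, $O(n)$ spaces occur.

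### D. Gradient Computation and Model Update (Online)

Consider a gate $\Phi$ in a round with exponent $h$. The masked values $\bar y_{\rm in}$ of its inputs are already known. Hence so is the map

$$\Psi(R,x)=\Phi(\bar y_{\rm in}+R,x).$$

Let $\varphi$ be given by (4), where $f$ consists of the coded masks of the inputs. User $i$ computes $\varphi(\alpha_i)$ from its own shares and broadcasts the value at $\alpha_i$ of

$$q(z)=\varphi(z)-b(z).\tag{5}$$

Every user interpolates $q$. By Lemma 2, its selected coefficients form the masked output. After the last round, this output is $W(J)$.

For Program 1, a round is especially simple. User $i$ takes one ordinary gradient step from the point $\overline W(t)+\alpha_i^{-h}f(\alpha_i)$ on its encoded dataset. It then combines the chunks as in (4), subtracts $b(\alpha_i)$, and broadcasts $\lceil P/\kappa\rceil$ symbols.

### E. Training Without Broadcast

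We now adapt Program 2 to point-to-point channels, assuming $d_l\ge K$ for $l\in[L+1]$. CLOVER splits each of these widths into $N-T\ge K$ parts, so it makes a similar assumption.

The messages (5) are sent to one user, the *helper*, who may be adversarial. The helper decodes the masked values. Before each gate, it sends every user a short *hint* that suffices to compute $\varphi(\alpha_i)$.

Chunks are now groups of rows. The combination $\sum_j\alpha_i^{a_j}(\text{chunk }j)$ is then left multiplication by a public matrix, which we denote by $\Pi_i$ for every number of rows.

*(Matrix products)* Each such gate has the form $\mathbf C=\gamma\mathbf A\mathbf B+\mathbf G$ for a public scalar $\gamma$. A data matrix is treated as its own mask, with masked value zero. We replace the gate by two gates:

$$\begin{aligned}
\mathbf V&=\bar{\mathbf B}^{\mathsf T}R_{\mathbf A}^{\mathsf T},\\
\mathbf C&=\gamma(\bar{\mathbf A}+R_{\mathbf A})R_{\mathbf B}+\gamma R_{\mathbf V}^{\mathsf T}+R_{\mathbf G}+\big[\gamma\bar{\mathbf A}\bar{\mathbf B}+\gamma\bar{\mathbf V}^{\mathsf T}+\bar{\mathbf G}\big].
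\end{aligned}\tag{6}$$

The second identity holds because $\bar{\mathbf V}^{\mathsf T}+R_{\mathbf V}^{\mathsf T}=R_{\mathbf A}\bar{\mathbf B}$. Both right-hand sides have degree at most two in the masks and data, so Lemma 2 applies.

Since $\Pi_i$ acts on the left factor of a product, the hint $\Pi_i\bar{\mathbf B}^{\mathsf T}$ suffices for the first gate. For the second, the helper sends $\Pi_i\bar{\mathbf A}$ and $\Pi_i$ applied to the bracket. When $\mathbf B$ is $\mathbf X$ or $\mathbf X^{\mathsf T}$, we have $\mathbf V=0$ and omit the first gate and its terms.

*(Entrywise products)* For each operand $y$ and round, the offline phase also provides a ramp sharing $e_y$ of $\sum_jR_{y,j}z^{h_j}$, where $j$ indexes the chunks. This adds at most $\kappa$ polynomials to each tuple of Section V-C.

The hint $\sum_j\bar y_j\alpha_i^{h_j}$ lets user $i$ evaluate $\hat y(z)=e_y(z)+\sum_j\bar y_jz^{h_j}$. To compute $\gamma\,y\odot y'$, take $\varphi=\gamma\,\hat y\odot\hat y'$, which has degree at most $\Delta$. By Lemma 1 with $g=2$ and $a=a'$, its coefficient at $z^{2h_j}$ is $\gamma\,y_j\odot y'_j$. These are the selected coefficients for this gate.

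*(Changing the helper)* If the helper drops out, the users present announce themselves, and the one with the smallest index takes over. They send it their values (5) for the current model and for the completed gates of the round. A returning user computes these values from its pending hints.

At the end, the helper sends $W(J)$ to everyone.

## VI. Theoretical Analysis

Throughout this section, we assume

$$N\ge D+g(K+T-1)+K.\tag{7}$$

**Theorem 1 (Information-Theoretic Privacy).** *For every round program, the protocol of Sections V-B to V-D satisfies (3). So does the protocol of Section V-E.*

*Proof.* Appendix A shows that a coalition's view is a function of its own data, $W(J)$, and randomness independent of all data and of $W(0)$. This implies (3). ∎

**Theorem 2 (Communication Complexity).** *For every round program, the total offline and online communication over $J$ rounds is*

$$O\big(C_0+J(\rho\sigma+nN)\big),\qquad C_0=N(|x|+\sigma)+nN^3,$$

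*where $\rho\le(N/K)\,2^{6\sqrt{\log K\,\log(2g+2)}}$. In particular, if $K=\Theta(N)$ and $P\ge LN$, the cost per round is*

- *$2^{O(\sqrt{\log N})}P$ for every fixed depth, with $g=g_L$;*
- *$2^{O(\sqrt{\log N})}(P+S\min\{Nm,M\})$ for every depth, with $g=2$;*
- *$2^{O(\sqrt{\log N})}cd(d+d_1)$ for one hidden layer, with $g=2$.*

*Proof.* (Online) Dataset encoding costs $N|x|$. A gate with output $y$ costs $N\lceil|y|/\kappa\rceil\le\rho|y|+N$. A round therefore costs at most $\rho\sigma+nN$.

(Offline) A variable $y$ needs $O\big((J/\kappa+1)\lceil|y|/\kappa\rceil\big)$ tuples of $O(\kappa)$ polynomials each. By (7), $N-T\ge N/2$. Lemma 3 thus costs $O(N\kappa)$ per tuple, plus $O(N^2\kappa)$ per space for an incomplete batch. Summing over the variables gives

$$O\big((J/\kappa+1)N(\sigma+n\kappa)+nN^2\kappa\big)=O\big(C_0+J(\rho\sigma+nN)\big).$$

Lemma 1 bounds $\rho$, and Table II gives the three cases. ∎

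*Remark 1.* For one hidden layer with $c=O(1)$ and $d=O(d_1)$, the third case gives $N^{o(1)}P$ at every collusion fraction below one half.

**Theorem 3 (Communication Without Broadcast).** *Let $g=2$ and $d_l\ge K$ for $l\in[L+1]$. The protocol of Section V-E uses only point-to-point channels and has total communication*

$$O\big(C_0+J\rho(P+NmS)\big),$$

*with $C_0$ as for Program 2. Each departure of a helper in the middle of a round adds $O(\rho(P+NmS))$.*

*Proof.* In (6), $|\mathbf V|=|\mathbf C|$, so the program size at most doubles. The offline tuples still have $O(\kappa)$ polynomials. Every matrix that is cut into chunks has $Nm$ rows or $d_l$ rows with $l\ge1$. Both are at least $\kappa$, so padding at most doubles its size. The count in Theorem 2 therefore covers the offline phase and the messages (5), and $nN=O(NmS)$.

Each hint has $O(1/\kappa)$ times the size of an operand or an output. Data operands need no hints, and every other variable is used in $O(1)$ gates. The hints thus cost $O(\rho\sigma)$ per round.

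A change of helper costs $O(\rho\sigma+N^2)$, and $N^2\le\rho NmS$ because $S\ge\kappa$. At most one change is needed between consecutive rounds. Delivering the final model costs $NP=O(C_0)$. ∎

**Theorem 4 (Recovery Threshold).** *Under (7), both protocols compute $W(J)$ exactly, with up to $D$ dropouts in each round. For Programs 2–4, the condition is $N\ge D+3K+2T-2$.*

*Proof.* Every polynomial (5) has degree at most $\Delta$, and at least $N-D\ge\Delta+1$ evaluations arrive. Induction over the gates, using Lemma 2 and Section V-E, shows that every decoded value is the true value minus its mask. The final mask is zero. ∎

**Theorem 5 (Byzantine Adversaries).** *Suppose a broadcast channel is available, up to $T$ users deviate arbitrarily, and*

$$N\ge D+g(K+T-1)+K+2T.$$

*Then Programs 1 and 2 can be executed within the bound of Theorem 2 plus $O(N^4)$, with the following guarantees and no probability of error.*

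1. *Before training, the adversaries are bound to datasets, which they choose without learning anything about the honest data or the uniform initial model.*
2. *The honest users obtain $W(J)$ for their own datasets together with these datasets.*
3. *Condition (3) holds with these datasets added to the conditioning.*

The proof is given in Appendix B.

## VII. Discussion

*Setup.* For Program 1, $C_0=O(N^2m(d+c)+NP+N^3)$. When $d=O(S)$ and $P\ge N$, CLOVER spends this much in $O(N)$ rounds. Programs 3 and 4 share moments of the data, and their setup can be much larger. All our improvements concern long training runs.

*Adversary tolerance.* The fraction tolerated by Program 1 decreases as $2^{-L}$ and is below that of CLOVER. Local evaluation of all degree-$g$ polynomials into additive shares requires $N>gT$ [23], so this limitation is inherent in that method. Programs 2–4 tolerate more adversaries than CLOVER. Program 2 also communicates less when $\rho mS=o(P)$, and Program 3 when $\rho M=o(Nm)$.

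*Computation.* In Program 1, every user processes an encoded dataset of full size, so the computational parallelism of CLOVER is lost. In Section V-E, ordinary users multiply matrices with a $1/\kappa$ fraction of the rows, while the helper computes the full products of masked matrices.

*Scope.* As in the theorems of [1], we count field elements and use exact field arithmetic. The bound on $\rho$ is asymptotic, and we make no claim about running times for small $N$.

## VIII. Conclusion and Future Directions

Perfectly private training against a constant fraction of the users does not require a separate encoding of the model in each round. One encoding of the masks can serve $N^{1-o(1)}$ rounds, with every message compressed by the same factor. It remains open whether the overhead $2^{O(\sqrt{\log N})}$ can be made constant. It is also open whether $N^{o(1)}P$ per round is achievable without broadcast, or at a collusion fraction independent of the depth.

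## Appendix A: Information-Theoretic Privacy

Fix a coalition $\mathcal T$, all the data, and $W(0)$. Give the coalition every polynomial $q$ in full, and consider three collections:

- $\Omega_1$: the masked outputs of all gates, except $W(J)$;
- $\Omega_2$: the coalition's evaluations of all $f_y$, all $e_y$ and the honest entries of $\tilde x$, together with the noise in its own entries of $\tilde x$;
- $\Omega_3$: the nonselected coefficients of all polynomials $q$.

First, the output of each gate is determined by the data, $W(0)$ and the masks of earlier gates. This includes the auxiliary gate $\mathbf V$ in (6). Subtracting the gate's own mask therefore defines a triangular bijection from these masks to $\Omega_1$. Hence $\Omega_1$ is uniform.

Next, condition on all masks. Every ramp sharing has independent noise, so $\Omega_2$ is uniform.

Finally, condition also on all noise. This fixes every polynomial $\varphi$, including its terms that involve masks of other rounds. The nonselected coefficients of the blinding polynomials remain independent and uniform, and each blinding polynomial occurs in only one $q$. By (5), $\Omega_3$ is uniform.

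Thus $\Omega=(\Omega_1,\Omega_2,\Omega_3)$ is uniform and independent of the data and $W(0)$.

It remains to reconstruct the view. The collections $\Omega_1$ and $\Omega_3$, with $W(J)$, determine every $q$. They therefore determine all messages (5) and all hints. With $\Omega_2$ and the coalition's data, they also determine $\varphi(\alpha_i)$ for $i\in\mathcal T$, and hence

$$b(\alpha_i)=\varphi(\alpha_i)-q(\alpha_i).$$

All of the coalition's evaluations are now determined. By Lemma 3, its offline view follows from these evaluations and further independent randomness. The whole view is therefore a function of the coalition's data, $W(J)$, and randomness independent of all data and of $W(0)$. ∎

## Appendix B: Byzantine Adversaries

We verify the offline phase with the checking and player-elimination technique of [4].

**Verified randomness.** After $j$ eliminations, there are $N'=N-2j$ active users, of whom at most $T'=T-j$ are adversarial. Each active user distributes evaluations of an element of $\mathcal V$. The users apply an $N'\times N'$ Cauchy matrix, all of whose square submatrices are invertible.

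The first $2T'$ outputs are opened to $2T'$ distinct active users, one to each. Each of them broadcasts a complaint unless the values it received come from an element of $\mathcal V$. If there is no complaint, the other $N-2T$ outputs are kept.

After a complaint, all active users broadcast their random choices and received messages for this attempt. Missing messages are read as zero. Recomputing the attempt exposes an invalid contribution, an unjustified complaint, or a sender and receiver who disagree. In each case, the users can remove a pair containing an adversary. They discard the attempt and repeat it. Removed users still supply data and receive the output.

*Consistency.* Suppose an attempt succeeds with $k\le T'$ active adversaries. At least $k$ checkers are honest. Restrict all evaluation vectors to the honest active users. The honest contributions and the outputs of these checkers then lie in the restriction of $\mathcal V$. Inverting a $k\times k$ submatrix shows that the adversarial contributions do too. There are at least $N-2T\ge\Delta+1$ honest active users, so every output determines a unique element of $\mathcal V$.

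*Secrecy.* Let $\mathcal V_0$ be the subspace of $\mathcal V$ that vanishes at all adversarial points, and fix a complement. The $\mathcal V_0$-components of the honest contributions are uniform and independent of everything the adversaries see before distributing their own.

The kept outputs and those opened to adversarial checkers correspond to at most $N'-T'$ rows of the matrix. These rows have full rank on the honest columns. The honest $\mathcal V_0$-components therefore add independent uniform elements of $\mathcal V_0$ to these outputs. Adding such an element does not affect an honest checker's test.

Consequently, given the adversarial view, the kept outputs are independent and uniform subject to their values at the adversarial points. We may give those values to the adversaries.

**Dataset encoding.** For each entry $x_k$, the users generate in this way a ramp sharing of a uniform constant $\zeta_k$. They send their evaluations to the owner, who recovers $\zeta_k$ by error correction and broadcasts $x_k-\zeta_k$. Everyone adds this value to their share.

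For an honest owner, the broadcast is uniform. For an adversarial owner, it fixes an effective input. The initial model occurs only in coded masks, so it is uniform given any values at the adversarial points. This proves the first guarantee.

**Training.** At least $N'-D\ge\Delta+1+2T'$ active users are present in each round, and at most $T'$ of them send wrong values. Reed–Solomon decoding recovers every $q$. This proves the second guarantee.

Given the adversarial view before training, the shared polynomials have the distribution they would have in the honest-but-curious protocol with the effective inputs, conditioned on the adversaries' evaluations and their own data sharings. The quantities conditioned on are independent of the honest data and $W(0)$. By Appendix A, the conditional distribution of the polynomials $q$ then depends on the honest data and $W(0)$ only through $W(J)$. All honest training messages are evaluations of these polynomials, which proves the third guarantee.

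**Cost.** The hypothesis gives $N-2T\ge N/2$, so successful attempts cost a constant factor more than in Lemma 3. At most $T$ attempts fail, each at cost $O(N^2\kappa)$, for a total of $O(N^4)$. Dataset encoding costs $O(N|x|+N^2)$. ∎

## References

[1] X. Lu, U. Y. Basaran, and B. Güler, "Scalable multi-round multi-party privacy-preserving neural network training," *IEEE Trans. Inf. Theory*, 2024, doi:10.1109/TIT.2024.3441509.

[2] Q. Yu et al., "Lagrange coded computing: Optimal design for resiliency, security, and privacy," *AISTATS*, 2019.

[3] I. Damgård and J. B. Nielsen, "Scalable and unconditionally secure multiparty computation," *CRYPTO*, 2007.

[4] Z. Beerliová-Trubíniová and M. Hirt, "Perfectly-secure MPC with linear communication complexity," *TCC*, 2008.

[5] F. Liu, X. Xie, and Y. Yu, "Scalable multi-party computation protocols for machine learning in the honest-majority setting," *USENIX Security*, 2024.

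[6] M. Franklin and M. Yung, "Communication complexity of secure computation," *STOC*, 1992.

[7] V. Goyal, A. Polychroniadou, and Y. Song, "Unconditional communication-efficient MPC via Hall's marriage theorem," *CRYPTO*, 2021.

[8] H. Zhou, "Private neural network training with packed secret sharing," IACR ePrint 2024/1833.

[9] M. Li, M. Hao, and Y. Chen, "Scalable honest-majority MPC for machine learning from mixed secret sharings," IACR ePrint 2026/038.

[10] Q. Zhang et al., "High-throughput and scalable secure computation protocols for deep learning with packed secret sharing," arXiv:2601.13041.

[11] Q. Yu and A. S. Avestimehr, "Entangled polynomial codes for secure, private, and batch distributed matrix multiplication: Breaking the 'cubic' barrier," arXiv:2001.05101.

[12] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, 2026.

[13] A. Amanov, M. van den Berg, and J. Zuiddam, "Multiplying matrices via polynomials: Exposition and barriers," arXiv:2610.30054.

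[14] J. Shao, Y. Sun, S. Li, and J. Zhang, "DReS-FL: Dropout-resilient secure federated learning for non-IID clients via secret data sharing," *NeurIPS*, 2022.

[15] I. Fosli, Y. Ishai, V. I. Kolobov, and M. Wootters, "On the download rate of homomorphic secret sharing," *ITCS*, 2022.

[16] D. Beaver, "Efficient multiparty protocols using circuit randomization," *CRYPTO*, 1991.

[17] D. Escudero, V. Goyal, A. Polychroniadou, and Y. Song, "TurboPack: Honest majority MPC with constant online communication," *ACM CCS*, 2022.

[18] G. R. Blakley and C. Meadows, "Security of ramp schemes," *CRYPTO*, 1984.

[19] R. G. L. D'Oliveira, S. El Rouayheb, and D. Karpuk, "GASP codes for secure distributed matrix multiplication," *IEEE Trans. Inf. Theory*, 2020.

[20] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Natl. Acad. Sci. USA*, 1946.

[21] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles," *Colloq. Math. Soc. János Bolyai*, vol. 18, 1978.

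[22] K. Censor-Hillel, Y. Machino, and P. Soto, "Near-optimal fault tolerance for efficient batch matrix multiplication via an additive combinatorics lens," arXiv:2312.16460.

[23] O. Barkol, Y. Ishai, and E. Weinreb, "On $d$-multiplicative secret sharing," *J. Cryptology*, 2010.
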